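# The Price of Computational Efficiency in Active Learning of Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—An active learner of a Gaussian graphical model chooses which variables to measure and pays for each scalar it sees. For $p$ vertices, degree $d$ and edges of constant strength, exhaustive search needs $O(pd\log p)$ scalars, while efficient passive algorithms appear to need about $pd^2$. The instance behind this gap is easy to detect actively, which suggests that active sampling could remove the gap. We prove that it cannot for statistical query algorithms. Even with bounded variances and unlimited adaptivity, finding the strong edges takes $pd^{3/2-\varepsilon}$ scalars. If every edge has constant strength, recovering the graph takes $pd^{9/7-\varepsilon}$. The exponent $3/2$ is exact for verification: we give a polynomial-time algorithm that detects any substantial change on $d$ unknown vertices of a given model from $\tilde O(pd^{3/2})$ scalars.**

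***Index Terms*—Gaussian graphical models, active learning, statistical queries, computational-statistical gaps**

## I. Introduction

When joint measurements are expensive, the natural cost of learning a graphical model is the number of scalars observed. Active algorithms reduce this cost by using past data to decide which vertices to measure next [2, 3]. Zahin and Dasarathy [1] sought an active algorithm that is economical in both scalars and running time. They assume a lower bound on edge strengths and upper bounds on variances and precision entries. Their sample bound is quartic in the degree, and they note that it leaves room for improvement.

How much room is there? For edges of constant strength, exhaustive search succeeds with $O(pd\log p)$ scalars [5], which is nearly optimal even for active learners [4]. There is strong evidence that efficient passive algorithms need about $pd^2$ [7].

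That evidence does not extend to active learners. It concerns the precision matrix $I+aa^T$, where $a$ has $d$ entries equal to $\pm1$, so that two vertices of the hidden clique have correlation about $1/d$. Measuring $\tilde O(p/d)$ random vertices $\tilde O(d^2)$ times exposes such a pair at a cost of only $\tilde O(pd)$. One might therefore hope that efficient active learners can always be sample optimal.

**Contributions.** We show that active sampling narrows the gap but does not close it.

1. We construct models with bounded variances and precision entries on which adaptive statistical query learners need $pd^{3/2-\varepsilon}$ scalars to find the strong edges. A variant in which all edges are strong needs $pd^{9/7-\varepsilon}$. The same bounds hold for low-degree polynomials under every fixed sampling design (Theorem 2).
2. We match the exponent $3/2$ for the problem of verifying a given model against a change on $d$ unknown vertices (Theorem 1).

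For $d^2\le p\le d^{O(1)}$, the cost of verification is thus as follows.

| Learner | Scalar samples |
|---|---|
| Unlimited computation | $O(pd\log p)$ |
| Efficient and active | $pd^{3/2\pm o(1)}$ |
| Efficient and passive | $pd^{2\pm o(1)}$ |

Here "efficient" means polynomial time in the upper bounds and polynomially many statistical queries in the lower bounds. The lower bounds use no unproved hypothesis, but they do not cover every polynomial-time algorithm.

## II. Preliminaries

**Notation.** We write $|u|$ for the Euclidean norm, $\|A\|$ and $\|A\|_F$ for the operator and Frobenius norms, and $\|Y\|_{L^s}=(\mathbb E|Y|^s)^{1/s}$. The letter $C$ denotes absolute constants, and $\tilde O$ hides logarithms.

**Gaussian graphical models.** Let $X\sim\mathcal N(0,\Sigma)$ in $\mathbb R^p$ and $K=\Sigma^{-1}$. A pair $\{i,j\}$ is an edge if $K_{ij}\ne0$, and its *strength* is $|K_{ij}|/\sqrt{K_{ii}K_{jj}}$. As in [1], $d_{\max}$ is the maximum degree, $\sigma_{\max}=\max_i\Sigma_{ii}$ and $k_{\max}=\max_{i,j}|K_{ij}|$.

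**Two classical tools.** We use the following results.

- *Hypercontractivity* [16, Theorem 9.21]. A polynomial $f$ of degree $h$ in independent uniform signs satisfies $\|f\|_{L^s}\le s^{h/2}\|f\|_{L^2}$ for $s\ge2$.
- *Edmonds' theorems* [17]. A matroid on $I$ has two disjoint bases if $|I\setminus I'|\ge2(\operatorname{rk}I-\operatorname{rk}I')$ for all $I'\subseteq I$. It is covered by two bases if $|I'|\le2\operatorname{rk}I'$ for all $I'\subseteq I$.

For a linear code, the rank of a set of coordinates is the dimension of the projection onto it. Complements of bases are bases of the dual code.

## III. Related Work

The scalar cost model comes from [2, 3]. The algorithm of [1] combines it with the multiplicative weights method of [6]. The lower bounds for active learners in [4] are information-theoretic and at most linear in $d$ for constant edge strength.

Kelner, Koehler, Meka and Rohatgi [7] gave low-degree evidence for the passive $d^2$ barrier, using sparse PCA with a nearly critical negative spike; see also [8]. We use the same kind of spike but plant it in a different background. We know of no earlier computational lower bound for active learners in this setting.

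Our oracle extends the VSTAT oracle of [9], and the step from pairwise correlations to hardness follows [9, 10]. The construction borrows subgroup indicators, which are extremal for the uncertainty principle [13], as well as coined quantum walks [14] and random Cayley expanders [15]. The two ingredients of our algorithm, multiplying by a known precision matrix and subsampling coordinates, have precedents in [12] and [11].

## IV. Problem Setup

**Definition 1 (Total Sample Complexity).** *An active learner repeatedly chooses a set $S_t\subseteq[p]$ and receives an independent copy of $X_{S_t}$. Its total sample complexity is $\sum_t|S_t|$. It is passive if every $S_t$ equals $[p]$.*

To study computation we restrict the learner to empirical averages, such as covariance entries or averaged gradients.

**Definition 2 (Query Learner).** *A query is a list $(S_t,f_t)_{t\le m}$ with $f_t:\mathbb R^{S_t}\to[0,1]$. Put $\mu=\frac1m\sum_t\mathbb Ef_t(X_{S_t})$. A valid answer is any number within $\max\{1/m,\sqrt{\mu(1-\mu)/m}\}$ of $\mu$. The load $n_v$ of a vertex is the largest number of sets containing it in any one query. The cost of a run is $\sum_vn_v$.*

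The learner may be randomized and adaptive, and it has unlimited computation between queries. It must succeed with probability $2/3$ whichever valid answers it receives. The cost is generous, since a vertex is charged only for its most demanding query. We say that a list of sets *respects* the loads if each $v$ lies in at most $n_v$ of them.

**Problem Statement.** In *selection*, the learner must output every edge of strength at least $\kappa\le1$ and no non-edge. This is exact recovery when all edges are that strong.

In *verification*, the learner is given a precision matrix $K_0=\Sigma_0^{-1}$. It must accept if $K=K_0$. It must reject if $D=K-K_0$ is supported on $T\times T$ for some unknown set $T$ of at most $d$ vertices, and $|D_{ij}|\ge\kappa\sqrt{(K_0)_{ii}(K_0)_{jj}}$ for some $i,j$. We put $\nu=\max_i(K_0)_{ii}(\Sigma_0)_{ii}$, which is at most the product $\sigma_{\max}k_{\max}$ of the given model.

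## V. Algorithm

Rescale the variables so that $K_0$ has unit diagonal. The algorithm examines the covariance of $K_0X$ coarsely on all vertices, and the covariance of $X$ finely on random subsets. We will show that a change cannot be small in both. Let $\Lambda=1+\lfloor\log_2d\rfloor$ and

$$\tau_0=\frac{\kappa}{\sqrt{\nu\Lambda d^{3/2}}},\qquad \tau_t=\frac{\kappa^2}{16\nu\Lambda\,t\,d\,\tau_0}\quad(t\ge1).$$

**Algorithm 1** Verifying a model by multiscale sampling

**Input:** $K_0,d,\kappa$ and $\delta\le1/3$.

1. Run COMPARE on the forms $(K_0X)_i$, $i\in[p]$, with threshold $\tau_0$.
2. For each power of two $t\le d$, draw $2\lceil(p/t)\log(4/\delta)\rceil$ independent uniform vertices. Run COMPARE on the forms $X_i/\sqrt\nu$ of these vertices, with threshold $\min(\tau_t,1)$.
3. Reject if any call rejects. Otherwise accept.

**Subroutine 1** COMPARE

**Input:** linear forms of variance at most 1 under $K_0$, and a threshold $\tau\le1$.

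1. Take $\lceil C\tau^{-2}\log(p/\delta)\rceil$ joint samples of the vertices involved.
2. For all forms $A,A'$, possibly equal, and both signs, average $\exp(-(A\pm A')^2/2)$.
3. Reject if some average differs from its expectation under $K_0$ by more than $\tau/40$.

## VI. Theoretical Guarantees

**Theorem 1.** *Algorithm 1 solves verification with probability at least $1-\delta$ in polynomial time. Its total sample complexity is*

$$O\!\left(\frac{\nu}{\kappa^2}\,p\,d^{3/2}\log^3\frac p\delta\right).$$

*It can also be run as a query learner with this cost and $O(p^2\Lambda)$ queries.*

*Proof.* By Hoeffding's inequality, with probability $1-\delta/2$ every average is within $\tau/100$ of its mean. Valid query answers are as accurate. On this event the algorithm accepts $K_0$.

Suppose that $\operatorname{Cov}(A,A')$ changes by at least $\tau$. Then one of the variances of $A\pm A'$ moves by at least $2\tau$ from a value in $[0,4]$. At variance $v$ the statistic has mean $(1+v)^{-1/2}$. This mean therefore moves by at least $7^{-3/2}\tau>\tau/20$, and COMPARE rejects.

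Now let $K$ be an alternative. Define

$$\Delta=\Sigma_0-\Sigma,\qquad Y=K_0\Delta K_0,\qquad E=K_0^{1/2}\Delta K_0^{1/2}.$$

We have $D=K_0^{1/2}((I-E)^{-1}-I)K_0^{1/2}$. If $\|E\|<\kappa/2$, all entries of $D$ would be smaller than $\kappa$, so $\|E\|\ge\kappa/2$. Also $Y=D-D\Sigma D$ is supported on $T\times T$. Hence

$$\sum_{i,j\in T}Y_{ij}\Delta_{ij}=\|E\|_F^2\ge\kappa^2/4.\tag{1}$$

If some $|Y_{ij}|\ge\tau_0$, Step 1 rejects. Otherwise, by (1), the matrix $(|\Delta_{ij}|/\nu)_{i,j\in T}$ has sum at least $4\Lambda d\tau_1$.

We claim that for some power of two $t\le d$, this matrix has $t$ rows that each contain $t$ entries of size at least $\tau_t$. If not, no entry reaches $\tau_1$, and fewer than $2td$ entries reach $\tau_t$. The entries in each of the $\Lambda-1$ ranges $[\tau_t,2\tau_t)$, $t\ge2$, then sum to at most $4d\tau_1$. The remaining entries sum to at most $2d\tau_1$. The total is below $4\Lambda d\tau_1$, a contradiction.

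For this $t$, with probability $1-\delta/2$, the first half of the draws hits such a row and the second half hits one of its $t$ columns. Step 2 then rejects.

Finally, $\tau_t^{-2}=256\nu\Lambda t^2\sqrt d/\kappa^2$. Summing the costs over $t$ gives the stated bound. □

**Theorem 2 (Main Theorem on Computational Complexity).** *For every $\varepsilon>0$ there are $c_\varepsilon>0$ and $d_0$ such that the following holds for $d\ge d_0$ and $p\ge d^2$. There are a precision matrix $K_0$ and a random vector $a\in\{0,\pm1\}^p$ with at most $d$ nonzero entries. Both $K_0$ and every $K_a=K_0+aa^T$ satisfy*

$$d_{\max}\le d,\qquad\sigma_{\max}\le3,\qquad k_{\max}\le8.$$

*Every $K_a$ has edges of strength at least $1/8$ that are absent from $K_0$. With $N=pd^{3/2-\varepsilon}$:*

*(i) No query learner with cost at most $N$ and at most $d^{c_\varepsilon\log d}$ queries accepts $K_0$ and rejects every $K_a$.*

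*(ii) Fix any sets $S_t$ with $\sum_t|S_t|\le N$. After conditioning $a$ on an event of probability $1-o(1)$, every polynomial $f$ of degree at most $c_\varepsilon\log d$ in the observations satisfies $|\mathbb E_a\mathbb E_{K_a}f-\mathbb E_{K_0}f|\le o(1)\sqrt{\operatorname{Var}_{K_0}f}$.*

*The same statement holds with $N=pd^{9/7-\varepsilon}$ for a second family, in which all edges of all models have strength at least $1/8$.*

A selection algorithm with $\kappa=1/8$ distinguishes $K_0$ from $K_a$, so the theorem applies to both of our problems.

We hide the spike beneath a strong nuisance signal. Each variable is split into many shares, which keeps all variances bounded. The nuisance passes through a chain of sparse orthogonal maps, chosen so that cancelling it at a useful number of locations requires measuring a large part of the graph. The spike is orthogonal to the nuisance because it is sparse both before and after a Fourier transform.

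### A. The construction

Fix an integer $h\ge8$. Let $k=2^\ell$, where $\ell$ is a multiple of $3h$ and is large in terms of $h$. Put

$$g=k^{1/3},\qquad w=k^{1/h},\qquad L=4(8\ell)^h,\qquad\Omega=\mathbb F_2^{2\ell}.$$

Let $F$ be the Walsh–Hadamard matrix on $\mathbb R^\Omega$, with entries $(-1)^{z\cdot z'}/k$. Write $F=F_2F_1$, where $F_1$ and $F_2$ transform the two halves of the bits. These are commuting orthogonal involutions with $k$ nonzero entries per row.

The $2k^2$ vectors $e_z$ and $Fe_z$ are called *atoms*. We identify $u\in\mathbb R^\Omega$ with $e_1\otimes u\in\mathbb R^w\otimes\mathbb R^\Omega$, and let $F,F_1,F_2$ act on the second factor.

**Lemma 1.** *There are orthogonal matrices $U_1,\dots,U_4$ on $\mathbb R^w\otimes\mathbb R^\Omega$, with at most $k$ nonzero entries in each row and column, whose products $M_0=I$ and $M_i=U_i\cdots U_1$ have the following properties. First, $M_4=F$. Second, take either $\phi_z=e_z$ and $1\le i\le4$, or $\phi_z=Fe_z$ and $0\le i\le3$. Then some probability distribution $\pi$ on $\Omega$ satisfies*

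$$(M_i\phi_z)_{c,z'}^2\le L\,\pi(z+z')\ \text{ for all }c,z,z',\qquad\Big|\sum_z\pi(z)(-1)^{\xi\cdot z}\Big|\le\frac L{\sqrt k}\ \text{ for }\xi\ne0.\tag{2}$$

*Proof.* By Hoeffding's inequality and a union bound, there are $\gamma_1,\dots,\gamma_w\in\Omega$ with $|\frac1w\sum_c(-1)^{\xi\cdot\gamma_c}|\le\sqrt{8\ell/w}$ for all $\xi\ne0$. For uniform $\mathbf c\in[w]^h$, let $\pi_0$ be the law of $\gamma(\mathbf c)=\gamma_{c_1}+\dots+\gamma_{c_h}$. Its nontrivial Fourier coefficients have absolute value at most $(8\ell)^{h/2}/\sqrt k$.

Define $P_\gamma e_z=(-1)^{\gamma\cdot z}e_{z+\gamma}$. Then $P_\gamma P_{\gamma'}=\pm P_{\gamma+\gamma'}$ and $FP_\gamma F=\pm P_\gamma$. Let $H$ be the normalized Hadamard matrix of order $w$. For independent uniform signs $\epsilon_{tc}$, put

$$W_t=\Big(\sum_c\epsilon_{tc}\,e_ce_c^T\otimes P_{\gamma_c}\Big)(H\otimes I),\qquad W=W_h\cdots W_1.$$

Take $(U_1,U_2,U_3,U_4)=(W,F_1,F_2,FW^TF)$. Both $W$ and $FWF$ are products of $h$ orthogonal matrices with $w$ nonzero entries per row and column. This gives the sparsity claim, and $M_4=F$.

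For $i=0$ or $4$, the vector $M_i\phi_z$ equals $Fe_z$, and uniform $\pi$ works. In the other six cases,

$$M_i\phi_z=k^{-1/2}\sum_{\mathbf c}\pm\,\epsilon_{1c_1}\cdots\epsilon_{hc_h}\;e_{c_h}\otimes Ae_{z+\gamma(\mathbf c)}$$

for some $A\in\{I,F_1,F_2,F\}$, with signs $\pm$ that do not depend on $\epsilon$. Here $A_{z'z}^2=\pi_A(z+z')$, where $\pi_A$ is uniform on a subgroup. Put $\pi=\pi_A*\pi_0$.

The monomials in $\epsilon$ are distinct, so entry $(c,z')$ has second moment at most $\pi(z+z')$. By hypercontractivity with $s=8\ell$, its square exceeds $L\pi(z+z')$ with probability at most $k^{-8}$. There are $6wk^4<k^8$ entries, so some choice of signs works for all of them. □

**Cells.** Let $Z_0\sim\mathcal N(0,g^2I)$ and $Z_i=U_iZ_{i-1}+\eta_i$ for $1\le i\le4$, with independent standard Gaussian vectors $\eta_i$. The precision form of $Z$ is

$$\mathcal E(z)=g^{-2}|z_0|^2+\sum_{i=1}^4|z_i-U_iz_{i-1}|^2\le5|z|^2.$$

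By orthogonality its diagonal blocks are multiples of $I$, with multipliers in $[1,2]$. Its other nonzero blocks are $-U_i$ and $-U_i^T$.

Replace each coordinate $\alpha=(i,c,z)$ of $Z$ by a *group* of $g$ vertices. The resulting $5wk^2g$ vertices form a *cell*, with precision form

$$\mathcal E(\text{group sums of }y)+\sum_\alpha|y_\alpha-\bar y_\alpha\mathbf 1|^2,\tag{3}$$

where $\bar y_\alpha$ is the mean of $y$ on group $\alpha$. Fix signs $\varsigma_v$ that split every group into two equal halves. In the second family only, add $4(\sum_v\varsigma_vy_v)^2$ to (3).

In both families the group sums have the law of $Z$ and are independent of the deviations from the group means. Each vertex therefore has variance at most $(g^2+4)/g^2+1\le3$. Put

$$R=FZ_4-Z_0=\sum_{i=1}^4M_i^T\eta_i\sim\mathcal N(0,4I).$$

**The hidden vector.** A *coset vector* is

$$x=k^{-1/2}\sum_{z\in z_0+V}(-1)^{\xi_0\cdot z}e_z,$$

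where the $\ell$-dimensional subspace $V\subset\Omega$ and the points $z_0,\xi_0$ are independent and uniform. Both $x$ and $Fx$ have $k$ nonzero entries, equal to $\pm k^{-1/2}$. Those of $Fx$ lie on $\xi_0+V^\perp$. Thus $x$ is orthogonal to any given atom with probability $1-1/k$.

Set $r=1$ in the first family and $r=k$ in the second. Take the largest admissible $k$ with $5kg\le d$ in the first family and $7wk^2g\le d$ in the second.

Let $K_0$ consist of $B$ independent cells, where $B$ is the largest multiple of $r$ that fits, together with isolated vertices of unit variance. Since $p\ge d^2$, we have $B\ge r^2$ and $B\ge p/(10wk^2g)$.

Divide the cells into $r$ equal classes and choose one cell uniformly from each. Give each chosen cell $b$ an independent coset vector $x_b$, and define $a$ by

$$a\cdot X=\sqrt k\sum_{b\text{ chosen}}\langle x_b,R_b\rangle.\tag{4}$$

Then $a$ has $2rkg\le d$ nonzero entries, all $\pm1$, and $a^T\Sigma_0a=4rk$.

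**The parameters.** Degrees are at most $5kg$ in the first family and $7wk^2g$ in the second. Diagonal entries are at most $3+4+1=8$, and adding $aa^T$ does not increase variances. New entries $\pm1$ join layers $0$ and $4$ in the first family, and join different cells in the second.

Without the added term, off-diagonal entries inside a cell have absolute value at most 3, in $K_a$ as well as $K_0$. That term shifts each of them by $\pm4$. So every edge of the second family has strength at least $1/8$.

### B. Moments of coset vectors

For even $s\ge2$, put $\Gamma=2^{s+1}\sqrt s\,(2k^2)^{1/s}$. Maxima over $\phi$ range over atoms.

**Lemma 2.** *Every matrix $A$ with columns indexed by $\Omega$ satisfies*

$$\big\||Ax|\big\|_{L^s}\le\Gamma\Big(\frac{\|A\|_F}k+\frac{\max_\phi|A\phi|}{\sqrt k}\Big).$$

*Proof.* First let $u\in\mathbb R^\Omega$ satisfy $|u|\le k$ and $\|u\|_\infty,\|Fu\|_\infty\le\sqrt k$. For a linear code $\mathcal C\subseteq\mathbb F_2^s$ of dimension $q$, let $\mathcal C_\Omega$ consist of the tuples in $\Omega^s$ each of whose $2\ell$ bit positions forms a codeword. We claim that

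$$\Big|\sum_{z\in\mathcal C_\Omega}\prod_{i=1}^su(z_i)\Big|\le k^{s/2+q}.\tag{5}$$

Suppose first that $\mathcal C$ has two disjoint bases. Apply Cauchy–Schwarz to these and bound the other factors by $\sqrt k$. This gives $k^{2q}k^{(s-2q)/2}=k^{s/2+q}$, for any length $s$ and with absolute values inside the sum.

Suppose next that two bases cover the coordinates. Then the dual code has two disjoint bases. By Poisson summation, the sum over any translate of $\mathcal C_\Omega$ equals $k^{2q-s}$ times a signed sum of $\prod_i(Fu)(\xi_i)$ over $(\mathcal C^\perp)_\Omega$. By the first case its absolute value is at most $k^{2q-s}k^{s/2+s-q}=k^{s/2+q}$.

In general, choose $I\subseteq[s]$ minimizing $2\operatorname{rk}I-|I|$. Minimality over subsets of $I$, with Edmonds' first theorem, shows that the projection of $\mathcal C$ onto $I$ has two disjoint bases. The subcode vanishing on $I$ has rank function $\operatorname{rk}(I\cup I')-\operatorname{rk}I\ge|I'|/2$ on $I^c$, so two of its bases cover $I^c$. For fixed $z_I$, bound the sum over the other coordinates by the second case. Then sum over $z_I$ by the first case. Lengths and dimensions add, which proves (5).

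Fix $\xi_0$ and absorb its character into $u$, which preserves the three norm bounds. Take $V$ to be the image of a uniform $2\ell\times\ell$ binary matrix $\Theta$, conditioned on being injective. That event has probability at least $1/2$, so

$$\mathbb E\langle u,x\rangle^s\le2k^{-s/2}\sum_{y_1,\dots,y_s\in\mathbb F_2^\ell}\mathbb E\prod_iu(z_0+\Theta y_i),$$

with $\Theta$ unconditioned on the right. The tuple $(z_0+\Theta y_i)_i$ is uniform on $\mathcal C_\Omega$, where $\mathcal C$ is spanned by the all-ones word and the rows of $[y_1\cdots y_s]$.

A code of dimension $q$ arises from at most $k^q$ choices of $(y_i)$, and $|\mathcal C_\Omega|=k^{2q}$. There are at most $2^{s^2}$ codes, so (5) gives $\mathbb E\langle u,x\rangle^s\le2^{s^2+1}$. By homogeneity, every $u$ satisfies

$$\|\langle u,x\rangle\|_{L^s}\le2^{s+1}\Big(\frac{|u|}k+\frac{\max_\phi|\langle u,\phi\rangle|}{\sqrt k}\Big).$$

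Apply this to $u=A^T\gamma$ with $\gamma$ standard Gaussian. We have $|Ax|^s\le\mathbb E_\gamma\langle u,x\rangle^s$. The $L^s$ norms of $|u|$ and $\max_\phi|\langle u,\phi\rangle|$ are at most $\sqrt s\|A\|_F$ and $(2k^2)^{1/s}\sqrt s\max_\phi|A\phi|$, respectively. □

**Lemma 3.** *Let $Q_t\succeq0$, and let $J$ be a set of at most $k/2$ atoms. Suppose that*

$$\sum_t\|Q_t\|_F^2\le\lambda^2k^2,\qquad\sum_t(\phi^TQ_t\phi)^2\le\lambda^2\ \text{ for all atoms }\phi\notin J.\tag{6}$$

*Then independent coset vectors $x,x'$ satisfy*

$$\Big\|\mathbf 1\{x,x'\perp J\}\Big(\sum_t(x^TQ_tx')^2\Big)^{1/2}\Big\|_{L^s}\le9\Gamma^3\lambda/k.$$

*Proof.* Let $\Pi$ project onto $J^\perp$. We may replace $Q_t$ by $Q_t'=\Pi Q_t\Pi$ and drop the indicator.

Distinct atoms have inner product $0$ or $\pm1/k$, so the Gram matrix of $J$ is at least $I/2$. For $\phi\notin J$ this gives $|(I-\Pi)\phi|^2\le2|J|/k^2\le1/k$, and hence

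$$\phi^TQ'_t\phi\le2\phi^TQ_t\phi+2\|Q_t\|_F/k.$$

For $\phi\in J$ the left side vanishes. By (6) and Cauchy–Schwarz, all atoms $\phi,\psi$ therefore satisfy

$$\sum_t(\phi^TQ'_t\psi)^2\le16\lambda^2,\qquad\sum_t|Q'_t\phi|^2\le\sum_t\|Q'_t\|_F\,\phi^TQ'_t\phi\le4\lambda^2k.$$

Let $A$ have rows $(Q'_tx')^T$. Lemma 2, applied to $x'$, gives

$$\big\|\|A\|_F\big\|_{L^s}\le3\Gamma\lambda,\qquad\big\||A\phi|\big\|_{L^s}\le6\Gamma\lambda/\sqrt k.$$

Taking the maximum over $\phi$ costs a factor $(2k^2)^{1/s}\le\Gamma$. Now condition on $x'$ and apply Lemma 2 to $Ax$. □

### C. What a limited budget reveals

For a set $S$ of vertices in one cell, define a symmetric matrix $Q_S$ on $\mathbb R^\Omega$ by

$$u^TQ_Su=\tfrac14\operatorname{Var}\big(\mathbb E[\langle u,R\rangle\mid X_S]\big),$$

computed under $K_0$. Then $0\preceq Q_S\preceq I$.

**Lemma 4.** *There is an absolute constant $C_0$ with the following property. Suppose that the loads in a cell sum to $n$, and that*

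$$\beta:=\frac{C_0L^4wn}{gk^2\lambda^2}\le1.$$

*Then there is a set $J$ of at most $\beta k/2$ atoms such that the matrices $Q_t=Q_{S_t}$ satisfy (6) for every list $(S_t)$ that respects the loads.*

*Proof.* Let $\omega_\alpha$ be the fraction of group $\alpha$ that lies in $S$. We first show that for $\theta\in\{0,4\}$ and $|u|=1$,

$$u^TQ_Su\le\frac{\theta^2}{2g^2}+160\sum_{i\ne\theta}\sum_{c,z}\omega_{i,c,z}(M_iu)_{c,z}^2.\tag{7}$$

A vertex of group $(i,c,z)$ has covariance $i(M_iu)_{c,z}/g$ with $\langle u,R\rangle$. If a vector $y$ agrees with these covariances on $S$, then

$$4u^TQ_Su=y_S^T((\Sigma_0)_{SS})^{-1}y_S\le y^TK_0y.$$

We take $y=y'+y''$. The vector $y'$ is constant on groups, with group sums $\theta M_iu$. By (3), $y'^TK_0y'=\theta^2/g^2$.

To define $y''$, put $m_\alpha=(i-\theta)(M_iu)_{c,z}$.

- If $\omega_\alpha>1/4$, let $y''$ equal $m_\alpha/g$ on the whole group.
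- Otherwise let it equal $m_\alpha/g$ on the observed vertices. Match each of these with an unobserved vertex in the same half of the group, and put $-m_\alpha/g$ there. Put zero elsewhere.

Both $y'$ and $y''$ are orthogonal to $\varsigma$, so the added term of the second family vanishes. By (3),

$$y''^TK_0y''\le5\sum_{\omega_\alpha>1/4}m_\alpha^2+\sum_{\omega_\alpha\le1/4}\frac{2\omega_\alpha m_\alpha^2}g\le20\sum_\alpha\omega_\alpha m_\alpha^2.$$

This proves (7).

Summing (7) with $\theta=0$ over an orthonormal basis gives $\|Q_S\|_F^2\le\operatorname{tr}Q_S\le160|S|/g$. Since $\sum_t|S_t|\le n$, the first part of (6) follows.

For the second part, apply (7) to $e_z$ with $\theta=0$. For $Fe_z$, use $\theta=4$ if $S$ meets group $(4,1,z)$. Otherwise use $\theta=0$, in which case the term $i=4$ vanishes. Put $\bar\omega_i(z)=\sum_c\omega_{i,c,z}\in[0,w]$. By (2), an atom $\phi_z$ of either kind satisfies

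$$\phi_z^TQ_S\phi_z\le\frac8{g^2}\mathbf 1\{S\text{ meets }(4,1,z)\}+160L\sum_i(\pi_i*\bar\omega_i)(z).\tag{8}$$

The sum runs over the four indices that Lemma 1 allows for that kind of atom, and $\pi_i$ is the corresponding distribution.

We next remove the dependence on the list. Let $S^j=\{v:n_v\ge j\}$ for $j\ge1$. For nonnegative coefficients $c_v$ and any list respecting the loads,

$$\sum_t\Big(\sum_{v\in S_t}c_v\Big)^2\le\sum_{v,v'}c_vc_{v'}\min(n_v,n_{v'})=\sum_j\Big(\sum_{v\in S^j}c_v\Big)^2.$$

Let $n(z)$ be the total load of group $(4,1,z)$, and let $\bar\omega_i^j$ correspond to $S^j$. Squaring (8) and summing over $t$ gives

$$\sum_t(\phi_z^TQ_t\phi_z)^2\le Cg^{-4}n(z)+CL^2\sum_{i,j}(\pi_i*\bar\omega^j_i)(z)^2.\tag{9}$$

Split each convolution into its mean over $z$ and the deviation from that mean. Note that $\sum_{i,j,z}\bar\omega_i^j(z)\le n/g$.

- The squared means, summed over $i,j$, are at most $wn/(gk^2)$.
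- By Parseval and (2), the squared deviations, summed over $i,j,z$, are at most $L^2wn/(gk)$.
- Since $g^3=k$, we have $\sum_zg^{-4}n(z)\le n/(gk)$.

For large $C_0$, the right side of (9) is thus at most $\lambda^2/2+\Psi(\phi_z)$, where $\Psi\ge0$ depends only on the loads and $\sum_\phi\Psi(\phi)\le\beta k\lambda^2/4$. Take $J=\{\phi:\Psi(\phi)>\lambda^2/2\}$. □

### D. Proof of Theorem 2

We prove both claims for the budget $N=prk^2/w^4$. For large $h$ and $d$, this exceeds $pd^{3/2-\varepsilon}$ in the first family and $pd^{9/7-\varepsilon}$ in the second.

**Step 1: a likely event.** Fix loads of total at most $N$, and set $\lambda=rk/\sqrt w$. Let $\beta_b$ and $J_b$ be given by Lemma 4 for cell $b$. Let $\mathcal G$ be the event that every chosen cell has $\beta_b\le1$ and $x_b\perp J_b$. Each cell is chosen with probability $r/B$, and then violates this condition with probability at most $\beta_b$. Therefore

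$$\mathbb P(\mathcal G^c)\le\frac rB\sum_b\beta_b\le\frac{10C_0L^4w^3N}{prk^2}=\frac{10C_0L^4}w=o(1).$$

**Step 2: pairwise correlations.** Fix any list $(S_t)$ respecting the loads. Let $\mathcal L_{a,t}$ be the likelihood ratio of $X_{S_t}$ under $K_a$ against $K_0$. We have

$$K_a^{-1}=\Sigma_0-uu^T,\qquad u=\frac{\Sigma_0a}{\sqrt{1+4rk}}.$$

Let $a'$ be an independent copy of $a$, with corresponding vector $u'$. A Gaussian integral gives

$$\chi_t:=\mathbb E_{K_0}[\mathcal L_{a,t}\mathcal L_{a',t}]-1=(1-\rho_t^2)^{-1/2}-1,\qquad\rho_t=u_{S_t}^T((\Sigma_0)_{S_tS_t})^{-1}u'_{S_t}.$$

Let $Q_{b,t}$ be the matrix $Q_S$ for the part of $S_t$ in cell $b$. The cells are independent under $K_0$, so (4) gives

$$|\rho_t|\le\frac1r\sum_b|x_b^TQ_{b,t}x'_b|,$$

where the sum is over cells chosen by both $a$ and $a'$. The number $\zeta$ of these cells is binomial with mean $r^2/B\le1$. Hence $\mathbb E2^\zeta\le e$, and $\zeta^s\le s^s2^\zeta$ gives $\|\zeta\|_{L^s}\le2s$.

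Let $j$ be the largest even integer not exceeding $\ell/(200h^2)$, and let $s=8hj$. Then $2^{3s}\le w^{3/25}$, and $(2k^2)^{1/s}$ is bounded in terms of $h$. Thus $18s\Gamma^3\le w^{1/4}$ for large $k$.

Write $\varrho^2=\sum_t\rho_t^2$, and let $\mathbb I$ indicate that both $a$ and $a'$ lie in $\mathcal G$. Condition on the chosen cells and apply Minkowski's inequality with Lemmas 3 and 4. This gives

$$\|\mathbb I\varrho\|_{L^s}\le\frac{2s}r\cdot\frac{9\Gamma^3\lambda}k\le w^{-1/4}.$$

If $\rho_t^2\le1/2$, then $\chi_t\le\rho_t^2$. In all cases $|\rho_t|\le4rk/(1+4rk)$, so $\chi_t\le\sqrt{1+4rk}\le3k$. It follows that $\sum_t\chi_t\le\varrho^2+3k(2\varrho^2)^{4h}$, and

$$\Big\|\mathbb I\sum_t\chi_t\Big\|_{L^j}\le w^{-1/2}+\frac{3\cdot16^h}k\le2w^{-1/2}.\tag{10}$$

**Step 3: adaptive queries.** Fix the learner's random bits and answer each query with its exact mean $\mu_0$ under $K_0$. This determines all queries and all loads independently of $a$. Define $\mathcal G$ from these loads.

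Consider one of the queries, of length $m$, and let $\mu_a$ be its mean under $K_a$. If $\mu_0\in\{0,1\}$, then $\mu_a=\mu_0$. Otherwise suppose that $\mu_0$ is an invalid answer under $K_a$. Then

$$\mu_0(1-\mu_0)\le\mu_a(1-\mu_a)+|\mu_a-\mu_0|\le2m(\mu_a-\mu_0)^2.$$

Regard the query as one function $f$ of $(t,X_{S_t})$, with $t$ uniform in $[m]$, and work in $L^2$ under $K_0$. The function $\bar f=(f-\mu_0)/\sqrt{\mu_0(1-\mu_0)}$ has norm at most 1. An invalid answer implies $\langle\bar f,\mathcal L_a-1\rangle^2\ge1/(2m)$.

Since $\langle\mathcal L_a-1,\mathcal L_{a'}-1\rangle=\frac1m\sum_t\chi_t$, Cauchy–Schwarz and (10) give

$$\mathbb E_a\big[\mathbf 1_{\mathcal G}\langle\bar f,\mathcal L_a-1\rangle^j\big]\le\big\|\mathbb E_a[\mathbf 1_{\mathcal G}(\mathcal L_a-1)^{\otimes j}]\big\|\le\Big(\frac2{m\sqrt w}\Big)^{j/2}.$$

By Markov's inequality, the probability that $a\in\mathcal G$ and the answer is invalid is at most $(4/\sqrt w)^{j/2}$. This is at most $d^{-2c_\varepsilon\log d}$ for a suitable $c_\varepsilon>0$.

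A union bound shows that, with probability $1-o(1)$, the entire run is also valid under $K_a$. Now average over the random bits. A learner that accepts $K_0$ with probability $2/3$ can be made to accept some $K_a$ with probability $2/3-o(1)$. This proves (i).

**Step 4: low-degree polynomials.** Take the loads of the fixed design and condition $a$ on $\mathcal G$. Expand $\prod_t(1+(\mathcal L_{a,t}-1))$ into orthogonal terms indexed by sets $I$ of samples. A polynomial of degree at most $j$ is orthogonal to all terms with $|I|>j$.

After averaging over $a$, the nonconstant terms with $|I|\le j$ have total squared norm

$$\frac1{\mathbb P(\mathcal G)^2}\sum_{1\le|I|\le j}\mathbb E\Big[\mathbb I\prod_{t\in I}\chi_t\Big]\le\frac1{\mathbb P(\mathcal G)^2}\sum_{i=1}^j(2w^{-1/2})^i=o(1),$$

by (10) and $\chi_t\ge0$. Cauchy–Schwarz gives (ii), after decreasing $c_\varepsilon$ if necessary. □

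### E. Comparisons

**Advantage of Unlimited Computation.** The algorithm of [5] recovers any graph of degree $d$ with edge strengths at least $\kappa$ from $O(d\kappa^{-2}\log p)$ full samples. It therefore learns the second family from $O(pd\log p)$ scalars, polynomially fewer than Theorem 2 allows.

Verification also needs only $O(pd\kappa^{-2}\log p)$ scalars. The marginal precision matrix on $T$ changes by exactly $D_{TT}$, and under the rescaled $K_0$ its diagonal is at most 1. As in the proof of Theorem 1, the whitened covariance on $T$ then differs from $I$ by at least $\kappa/2$ in operator norm. Standard covariance concentration lets us check every set of $d$ vertices with that many samples.

**Advantage over Passive Algorithms.** Running Algorithm 1 on all vertices, with $\tau_0=\kappa/\sqrt{\nu\Lambda d^2}$, costs $\tilde O(\nu pd^2/\kappa^2)$. Passive query learners cannot improve the exponent, which is the query version of the barrier in [7].

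To see this, take $K_0=I$, and let $a$ indicate one uniform vertex from each of $d$ disjoint classes of size $d$. A passive query of length at most $d^{2-\varepsilon}$ has $\varrho\le d^{-\varepsilon/2}\zeta$, where $\zeta$ is binomial with mean 1. Also

$$\sum_t\chi_t\le\varrho^2+\sqrt{1+d}\,(2\varrho^2)^{\lceil2/\varepsilon\rceil}.$$

For $j=O(\log d)$ this sum has $L^j$ norm at most $d^{-\varepsilon/2}$, and Step 3 applies unchanged. Choosing which vertices to measure therefore saves a factor $d^{1/2\pm o(1)}$ in efficient verification.

## VII. Conclusion

Under the bounded-variance assumptions of [1], no efficient statistical query learner attains the optimal total sample complexity, however it adapts its measurements. For verification, the exponent of the degree is exactly $3/2$. It is attained by a design fixed in advance, so feedback gives no further polynomial gain in the worst case.

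We have not determined the exponent for selection. Our lower bounds are $3/2$ in general and $9/7$ when every edge is strong, and it remains open whether a polynomial-time active algorithm can always go below 2. It also remains open to derive these lower bounds by reduction from a standard hardness assumption.

## References

[1] A. Zahin and G. Dasarathy, "Computationally efficient active learning of Gaussian graphical models."

[2] G. Dasarathy, A. Singh, M.-F. Balcan, and J. H. Park, "Active learning algorithms for graphical model selection," in *AISTATS*, 2016.

[3] D. Vats, R. Nowak, and R. Baraniuk, "Active learning for undirected graphical model selection," in *AISTATS*, 2014.

[4] J. Scarlett and V. Cevher, "Lower bounds on active learning for graphical model selection," in *AISTATS*, 2017.

[5] S. Misra, M. Vuffray, and A. Y. Lokhov, "Information theoretic optimal learning of Gaussian graphical models," in *COLT*, 2020.

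[6] A. Chaturvedi and J. Scarlett, "Learning Gaussian graphical models via multiplicative weights," in *AISTATS*, 2020.

[7] J. Kelner, F. Koehler, R. Meka, and D. Rohatgi, "Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps," in *COLT*, 2024.

[8] R.-D. Buhai, J. Ding, and S. Tiegel, "Computational-statistical gaps for improper learning in sparse linear regression," in *COLT*, 2024.

[9] V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, and Y. Xiao, "Statistical algorithms and a lower bound for detecting planted cliques," *J. ACM*, vol. 64, 2017.

[10] M. Brennan, G. Bresler, S. B. Hopkins, J. Li, and T. Schramm, "Statistical query algorithms and low-degree tests are almost equivalent," in *COLT*, 2021.

[11] R. M. Castro, G. Lugosi, and P.-A. Savalle, "Detection of correlations with adaptive sensing," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

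[12] P. Hall and J. Jin, "Innovated higher criticism for detecting sparse signals in correlated noise," *Ann. Statist.*, vol. 38, 2010.

[13] D. L. Donoho and P. B. Stark, "Uncertainty principles and signal recovery," *SIAM J. Appl. Math.*, vol. 49, 1989.

[14] D. Aharonov, A. Ambainis, J. Kempe, and U. Vazirani, "Quantum walks on graphs," in *STOC*, 2001.

[15] N. Alon and Y. Roichman, "Random Cayley graphs and expanders," *Random Structures & Algorithms*, vol. 5, 1994.

[16] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[17] J. Edmonds, "Minimum partition of a matroid into independent subsets" and "Lehman's switching game and a theorem of Tutte and Nash-Williams," *J. Res. Nat. Bur. Standards*, vol. 69B, 1965.
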